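\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\Op}{O_{\prec}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title[Resampling block $U$-statistics]{Second order accuracy of resampling block $U$-statistics: A failure and its repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharipov, Tewes and Wendler bootstrap a $U$-statistic of dependent data by averaging the $U$-statistics of randomly drawn blocks. We ask whether this is more accurate than the normal approximation. Although almost all pairs of observations are ignored, the skewness is reproduced correctly. Nevertheless, the natural bootstrap-$t$ is in general not second order correct, and no recentering or rescaling helps. Studentizing with differences within the blocks instead of between them removes the defect, at the same order of computational cost. For absolutely regular data, the resulting method attains the error $n^{-3/4+\epsilon}$.
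\end{abstract}
\maketitle

\section{Introduction}
A bootstrap is called second order correct if it estimates the distribution function of a statistic with error $o(n^{-1/2})$, which the normal approximation generally does not (see Hall \cite{hall}). For studentized $U$-statistics of independent data, Helmers \cite{helm} proved that Efron's bootstrap has this property. Under dependence, the bias of the usual variance estimators can destroy it (Davison and Hall \cite{davi}). With a suitable studentization, G\"otze and K\"unsch \cite{goku} obtained the error $n^{-3/4+\epsilon}$ for the block bootstrap of smooth functions of means; see also Lahiri \cite{lahi}. Bertail and Politis \cite{bert} make subsampling second order correct by extrapolation, provided that an Edgeworth expansion is available.

Less is known for $U$-statistics of dependent data. Dehling and Wendler \cite{dehl} showed that the plug-in block bootstrap is consistent. Loh \cite{loh} gave an Edgeworth expansion with remainder $o(n^{-1/2})$ in the unstudentized case. For studentized $U$-statistics, Jirak and Wu \cite{jira} recently proved normal approximation bounds of order $n^{-1/2}$, under much weaker moment conditions than ours. We know of no second order correctness result for general kernels and mixing data.

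Let $(X_a)_{a\in\Z}$ be a stationary sequence with values in a Polish space and marginal law $F$, and let $h$ be a symmetric measurable kernel. For a finite set $J$ of indices put
\[
U_J=\frac1{|J|(|J|-1)}\sum_{a,b\in J,\,a\ne b}h(X_a,X_b),\qquad U_n=U_{\{1,\dots,n\}}.
\]
We write the Hoeffding decomposition as $h(x,y)=\theta+\frac12g(x)+\frac12g(y)+h_2(x,y)$, where $\theta=\iint h\,dF\,dF$ and $g(x)=2(\int h(x,y)\,dF(y)-\theta)$.

Sharipov, Tewes and Wendler \cite{stw} proposed the following method. Let $l$ be the block length, $m=[n/l]$ and $B(j)=\{j,\dots,j+l-1\}$, with indices taken modulo $n$. The starting points range over $\cJ=\{1,\dots,n\}$ (circular blocks) or over $\cJ=\{1,l+1,\dots,(m-1)l+1\}$ (nonoverlapping blocks). Draw $j_1,\dots,j_m$ independently and uniformly from $\cJ$, and let $P^\star,E^\star$ refer to these draws given the data. For a function $f$ on $\cJ$ we write
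\[
\overline f=\frac1{|\cJ|}\sum_{j\in\cJ}f(j),\qquad \overline f^{\,\star}=\frac1m\sum_{r=1}^mf(j_r).
\]
With $u(j)=U_{B(j)}$, the bootstrap version of $U_n$ is $\overline u^\star$. One Monte Carlo run costs $O(m)$ operations instead of $O(n^2)$. The bootstrap variance and its resampled counterpart are
\[
s_n^2=l\big(\overline{u^2}-\overline u^{\,2}\big),\qquad s_n^{\star2}=l\big(\overline{u^2}^{\,\star}-(\overline u^\star)^2\big).
\]
With $\sigma^2=\sum_{k\in\Z}Eg(X_0)g(X_k)$, the standardized and studentized statistics are
\begin{align*}
T_0&=\sqrt n\,(U_n-\theta)/\sigma,& T_0^\star&=\sqrt{ml}\,(\overline u^\star-\overline u)/s_n,\\
T_1&=\sqrt n\,(U_n-\theta)/s_n,& T_1^\star&=\sqrt{ml}\,(\overline u^\star-\overline u)/s_n^\star.
\end{align*}

The method was shown to be consistent in \cite{stw}. Tewes, Politis and Nordman \cite{tewe} recognized it as convolved subsampling, and remarked that convolution brings the skewness to the right order, which might matter for higher order accuracy. Chen and Peng \cite{chen} use the same resampling for independent data, with the average $\overline u$ rather than $U_n$ as the target.

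We ask whether the method is second order correct. The term of order $n^{-1/2}$ in the law of $U_n$ depends on $h_2$, and the resampling never evaluates $h$ on observations more than $l$ steps apart. It turns out that $T_0^\star$ misses only the bias of $U_n$. This can be restored by the shift
\[
d_n=\frac{l\,(\overline u-U_n)}{\sqrt n\,s_n},
\]
in the spirit of Quenouille \cite{quen}. But $T_1^\star$ has an error of order $n^{-1/2}$ of a different kind. It is unrelated to the bias of $s_n^2$, it occurs already for independent data, and it vanishes for the sample mean.

To remove this error, we attach a second number to each block. For $r=1,\dots,4$ let $k_r=[l/2^r]$. Cut $2^r$ consecutive subblocks of length $k_r$ from the start of $B(j)$ and group them into $2^{r-1}$ pairs $(J,K)$ of neighbours. Let $v_r(j)$ be the average of $\frac{k_r}2(U_J-U_K)^2$ over these pairs, and put
\[
v(j)=\sum_{r=1}^4c_rv_r(j),\qquad c_r=\frac{k_r(k_r-1)^2}{\prod_{s\ne r}(k_r-k_s)}.
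\]
The weights $c_r$ tend to $\frac{64}{21},-\frac83,\frac23,-\frac1{21}$. Their sum is the third divided difference of a monic cubic and so equals one. Differences of neighbouring blocks (see e.g.\ \cite{wuzh}) and combinations of several scales \cite{poro} are familiar in variance estimation; what matters here is their effect on the bootstrap. We resample the pairs $(u(j),v(j))$ and set
\[
T_2=\sqrt n\,(U_n-\theta)/\sqrt{\overline v},\qquad T_2^\star=T_0^\star\sqrt{\overline v/\overline v^\star}.
\]
A statistic is set to zero if a variance estimate in it is not positive. Computing $v(j)$ takes $O(l^2)$ operations, as does $u(j)$, and a Monte Carlo run still takes $O(m)$.

Section 2 contains the expansions, the failure of $T_1^\star$ and the second order correctness of $T_2^\star+d_n$. Examples follow in Section 3 and proofs in Section 4.

\section{Main results}
Let $\beta(k)$ be the coefficient of absolute regularity, that is, the total variation distance between the joint law of $(X_a)_{a\le0}$ and $(X_a)_{a\ge k}$ and the product of their laws. All results hold for both kinds of blocks, under the following conditions.
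\begin{itemize}
\item[(A1)] $\iint|h|^p\,dF\,dF<\infty$ and $\sup_{k\ge1}E|h(X_0,X_k)|^p<\infty$ for every $p$.
\item[(A2)] $\beta(k)=O(k^{-p})$ for every $p$.
\item[(A3)] $\sigma^2>0$, and for all $\epsilon>0$ and $p$, as $N\to\infty$,
\[
\sup_{|\lambda|\ge N^{-1/2+\epsilon}}E\Big|E\Big[e^{i\lambda\sum_{a=1}^Ng(X_a)}\,\Big|\,X_b,\ b\notin\{1,\dots,N\}\Big]\Big|=O(N^{-p}).
\]
\item[(A4)] $l\asymp n^\gamma$ for some $0<\gamma<\frac12$.
\end{itemize}
The kernel need not be continuous. Condition (A3) is a conditional Cram\'er condition in the manner of G\"otze and Hipp \cite{gohi}; we verify it for Markov chains in Section 3. With an independent copy $(X_a')$ of $(X_a)$, define
\begin{gather*}
\eta=\frac1\sigma\sum_{k\ne0}Eh_2(X_0,X_k),\qquad
\mu=\frac1{\sigma^3}\sum_{j,k\in\Z}Eg(X_0)g(X_j)g(X_k),\\
\tau=\frac2{\sigma^3}\sum_{j,k\in\Z}Eh_2(X_0,X_0')g(X_j)g(X_k').
\end{gather*}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
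\[
\Psi_\rho(x)=\Phi(x)-\frac{\phi(x)}{\sqrt n}\Big(\eta+\frac{\mu+3\tau}6(x^2-1)-\frac\rho2x^2\Big),
\]
\[
\rho_0=0,\quad\rho_1=\mu+3\tau,\quad\rho_2=\mu+2\tau,\qquad
r_n=\frac ln+\frac1{l\sqrt n},\quad r_n'=\frac ln+\frac1{\sqrt{ln}}.
\]
By (A4), $r_n\le r_n'=O(n^{-1/2-c})$ for some $c>0$. Let $\sigma_l^2=l\,\Var\,U_l$, and let $\zeta$ be a standard normal variable, drawn independently in each bootstrap run. We call a sequence \emph{negligible} if it is $O(n^{-p})$ for every $p$.

\begin{theorem}\label{theo1}
Assume (A1)--(A4) and let $\epsilon>0$. Uniformly in $x$,
\begin{align*}
P(T_0\le x)&=\Psi_{0}(x)+O(n^{-1+\epsilon}),\\
P(T_1\le x)&=\Psi_{\rho_2}(x\sigma_l/\sigma)+O(n^\epsilon r_n),\\
P(T_2\le x)&=\Psi_{\rho_2}(x)+O(n^\epsilon r_n).
\end{align*}
Outside an event of negligible probability, for $k=0,1,2$,
\begin{align*}
\sup_x\big|P^\star(T_k^\star+d_n\le x)-\Psi_{\rho_k}(x)\big|&\le n^\epsilon r_n',\\
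\sup_x\big|P^\star(T_k^\star+d_n+\zeta/\sqrt n\le x)-\Psi_{\rho_k}(x)\big|&\le n^\epsilon r_n.
\end{align*}
\end{theorem}

In particular, $T_0^\star+d_n$ is second order correct for $T_0$. On the other hand, $T_1^\star$ comes with $\rho_1$, while $T_1$ comes with $\rho_2$. The coefficient $\rho$ measures the covariance between the numerator and the variance estimator. It is a moment of three factors, and the degenerate part of each factor can contribute $\tau$. In the bootstrap all three factors live on the same block, and all three contribute. In $T_1$ the degenerate part of the numerator is spread over the whole sample, and its contribution is lost.

\begin{theorem}\label{theo2}
Assume (A1)--(A4). Uniformly in $x$,
\[
P^\star(T_1^\star\le x)-P(T_1\le x)=\Phi(x)-\Phi\Big(\frac{x\sigma_l}\sigma\Big)+\frac{\phi(x)}{\sqrt n}\Big(\eta+\frac\tau2x^2\Big)+o_P(n^{-1/2}).
\]
Hence $T_1^\star$ can be second order correct only if $\eta=\tau=0$. Moreover, with probability tending to one, for $k=1,2$,
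\[
\inf_{a>0,\ b\in\R}\ \sup_x\big|P^\star(aT_1^\star+b\le x)-P(T_k\le x)\big|\ge\frac{|\tau|}{17\sqrt n}.
\]
\end{theorem}

So if $\tau\neq0$, not even an oracle's choice of centre and scale rescues $T_1^\star$. For a difference of two subblocks, however, the unwanted third contribution cancels.

\begin{theorem}\label{theo3}
Assume (A1)--(A4) and let $\epsilon>0$. Outside an event of negligible probability,
\begin{align*}
\sup_x\big|P^\star(T_2^\star+d_n\le x)-P(T_2\le x)\big|&\le n^\epsilon r_n',\\
\sup_x\big|P^\star(T_2^\star+d_n+\zeta/\sqrt n\le x)-P(T_2\le x)\big|&\le n^\epsilon r_n.
\end{align*}
If $0<\alpha<1$ and $t_\alpha^\star$ is the $\alpha$-quantile of $T_2^\star+d_n+\zeta/\sqrt n$ under $P^\star$, then $P(T_2\le t_\alpha^\star)=\alpha+O(n^\epsilon r_n)$.
\end{theorem}

Both versions are second order correct for every block length in (A4). The first has error $n^{-2/3+\epsilon}$ for $l\asymp n^{1/3}$. The second has error $n^{-3/4+\epsilon}$ for $l\asymp n^{1/4}$, which is the rate of \cite{goku} for the sample mean. The variable $\zeta$ only smooths the bootstrap law, so the confidence bound $U_n-t_\alpha^\star\sqrt{\overline v/n}$ is a function of the data. We do not claim that these rates are optimal.

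\section{Examples}
We will twice use the following fact. Every characteristic function $\chi$ satisfies $1-|\chi(2s)|^2\le4(1-|\chi(s)|^2)$. Therefore
\begin{equation}\label{doub}
\sup_{1\le|s|\le2}|\chi(s)|\le\delta\quad\text{implies}\quad|\chi(s)|^2\le1-(1-\delta^2)s^2/4\ \text{ for }|s|\le1.
\end{equation}

\emph{Markov chains.} Let $(X_a)$ be a Markov chain satisfying (A2). Suppose that for some $d\ge2$, with positive probability, the conditional characteristic function $\chi$ of $g(X_1)+\dots+g(X_{d-1})$ given $(X_0,X_d)$ satisfies $\limsup_{|s|\to\infty}|\chi(s)|<1$. Then the bound in (A3) holds.

Indeed, by \eqref{doub} there is $c>0$ such that, with some probability $\pi>0$, we have $|\chi(s)|\le e^{-c\min(s^2,1)}$ for all $s$. Let $M$ count the segments $[rd,(r+1)d]\subset[0,N]$ for which the corresponding event occurs. Yokoyama's inequality \cite{yoko} gives $E|M-EM|^p=O(N^{p/2})$ for all $p$, so $P(M<\pi N/(2d))=O(N^{-p})$ for all $p$. If we condition in addition on all $X_{rd}$, the segments become independent. The expectation in (A3) is thus at most $Ee^{-cM\min(\lambda^2,1)}$, which proves the claim. For independent data, the hypothesis is Cram\'er's condition for $g(X_1)$. It also holds for Gaussian AR(1) processes with either of the following kernels.

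\emph{Sample variance.} Let $h(x,y)=\frac12(x-y)^2$ and $EX_0=0$. Then $h_2(x,y)=-xy$ and
\[
\eta=-\frac2\sigma\sum_{k\ge1}EX_0X_k,\qquad\tau=-\frac2{\sigma^3}\Big(\sum_{k\in\Z}EX_0X_k^2\Big)^2.
\]
So $T_1^\star$ fails for independent data with $EX_0^3\ne0$. For the Gaussian AR(1) processes simulated in \cite{stw}, with coefficients $0.2$, $0.4$, $0.6$, we get $\tau=0$ and $\eta\approx-0.34$, $-0.80$, $-1.46$.

\emph{Gini's mean difference.} Let $h(x,y)=|x-y|$. Then $\tau<0$ for \emph{every} process satisfying (A1)--(A3). To see this, let $\nu$ be the signed measure with $F$-density $\sum_kE[g(X_k)|X_0=\cdot\,]$; the series converges in $L^2(F)$ by Lemma \ref{lem1} below. The total mass of $\nu$ is zero, and $\nu\ne0$ because $\int g\,d\nu=\sigma^2$. Since $|x-y|=\int(1_{\{x\le t\}}-1_{\{y\le t\}})^2dt$,
\[
\sigma^3\tau=2\iint h_2\,d\nu\,d\nu=2\iint h\,d\nu\,d\nu=-4\int\nu((-\infty,t])^2\,dt<0.
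\]

The error term $\phi(x)(\eta+\tau x^2/2)$ is even. It therefore affects one-sided bounds and the two tails of an interval separately, but cancels in two-sided coverage. Our results are asymptotic, and we have not studied finite samples.

\section{Proofs of the theorems}
\subsection{Preliminary results}
We may assume $\sigma=1$. We write $Y\prec a$ or $Y=\Op(a)$ if $\|Y\|_p=O(n^\epsilon a)$ for all $p<\infty$ and $\epsilon>0$, uniformly in all indices on which $Y$ depends. Such bounds can be multiplied, by H\"older's inequality. By Markov's inequality they imply $|Y|\le n^{o(1)}a$ outside an event of negligible probability, simultaneously for polynomially many variables. The sign $\approx$ now means equality up to a negligible term. By (A2) and a diagonal argument, we can fix integers $q=n^{o(1)}$ such that $\beta(q)$ is negligible.

Let $g_a=g(X_a)$, $h_{ab}=h_2(X_a,X_b)$ for $a\ne b$, and $h_{aa}=0$. Then
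\[
Z_J:=|J|(U_J-\theta)=L_J+Q_J,\qquad L_J=\sum_{a\in J}g_a,\quad Q_J=\frac1{|J|-1}\sum_{a,b\in J}h_{ab}.
\]
A tilde on a random variable denotes centering. The first lemma is a form of Yoshihara's inequality \cite{yosh}.

\begin{lemma}\label{lem1}
Let $N$ indices be split into groups at mutual distance at least $d$, and let $Y$ be a function of the corresponding observations. Let $E'$ be the expectation under which the groups keep their laws but are independent. Then
\[
|EY-E'Y|\le2\big(N\beta(d)\big)^{1/2}\big(E|Y|^2+E'|Y|^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Cut the ordered indices at all gaps of size at least $d$. Each piece lies in one group. Both laws are within total variation distance $N\beta(d)$ of the product of the laws of the pieces. Now apply the Cauchy--Schwarz inequality.
\end{proof}

We call the use of this lemma with $d=q$ \emph{decoupling}. By (A1), its error is negligible wherever it is used below. The lemma also shows that the series defining $\sigma^2,\eta,\mu,\tau$ converge absolutely and have negligible tails beyond $q$.

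Cutting a tuple of indices at all gaps larger than $q$ splits it into \emph{clusters}. Since $g$ and $h_2(x,\cdot)$ have $F$-integral zero, a product of factors $g_a$, $h_{ab}$, $\tilde h_{ab}$ has negligible expectation unless every cluster has at least two members, counted with multiplicity.

Let $\cJ_0=\{j\in\cJ:j\le n-l+1\}$. A \emph{block function} is a family $f(j)\prec1$, $j\in\cJ$, obtained by applying the same function to the observations in each block.

\begin{lemma}\label{lem2}
(a) For $J,K\subset\{1,\dots,n\}$ we have $L_J\prec|J|^{1/2}$ and $\sum_{a\in J,b\in K}h_{ab}\prec(|J||K|)^{1/2}$. In particular $Q_J\prec1$.

(b) For a block function $f$ and $l\le N\le n$,
\[
\frac1{|\cJ_0|}\sum_{j\in\cJ_0,\,j\le N}\tilde f(j)\prec\sqrt{\frac N{nm}},\qquad
\overline f=\frac1{|\cJ_0|}\sum_{j\in\cJ_0}f(j)+\Op\Big(\frac1m\Big).
\]
In particular $\overline f=Ef(1)+\Op(m^{-1/2})$.
\end{lemma}
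\begin{proof}
(a) Let $|J|\le|K|$ and expand the $p$-th moment of the double sum, with $p$ even. A term that is not negligible has at most $p$ clusters, and at most $p/2$ of them consist only of $b$-indices. There are $O(q^{2p}|J|^{p/2}|K|^{p/2})$ such terms, and each is bounded. The same count, with at most $p/2$ clusters, applies to $L_J$.

(b) Divide the range of $j$ into $\lceil N/l\rceil$ segments of length at most $l$. Each contributes a centered term that is $\Op(1/m)$. Terms at least three segments apart can be decoupled, so the same count gives $\Op(\sqrt{N/l}/m)$. Finally $|\cJ\setminus\cJ_0|\le|\cJ|/m$.
\end{proof}

The next lemma is the source of the difference between $\rho_1$ and $\rho_2$.

\begin{lemma}\label{lem3}
Let $J,K\subset I$ be intervals with lengths between $l/20$ and $2l$. Then $EZ_J=\eta+\Op(1/l)$, $E\tilde Z_J^2=|J|+\Op(1)$, and
\begin{align}
EL_I\tilde Z_J\tilde Z_K&=(\mu+2\tau)|J\cap K|+\Op(1),\label{lin}\\
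E\tilde Q_I\tilde Z_J\tilde Z_K&=\tau|J||K|/|I|+\Op(1).\label{quad}
\end{align}
\end{lemma}
\begin{proof}
Let $A,B,C$ be any intervals with such lengths. Two or three indices must form a single cluster. This gives $EQ_A=\eta+\Op(1/l)$, $EL_A^2=|A|+\Op(1)$, $EL_A\tilde Q_A\prec1$ and
\[
EL_AL_BL_C=\mu|A\cap B\cap C|+\Op(1).
\]
Five indices form at most two clusters, so $EL_A\tilde Q_B\tilde Q_C\prec l^2/l^2=1$. Products of factors $\tilde Q$ alone are $\Op(1)$ by Lemma \ref{lem2}.

It remains to consider $E\tilde Q_AL_BL_C=(|A|-1)^{-1}\sum E\tilde h_{ab}g_cg_d$. Terms with one cluster contribute $\Op(1)$. Terms with clusters $\{a,b\},\{c,d\}$ are negligible, because $\tilde h_{ab}$ is centered. For the clusters $\{a,c\},\{b,d\}$, decoupling gives $Eh_2(X_0,X_0')g(X_{c-a})g(X'_{d-b})$. For all but $O(lq)$ pairs $(a,b)$, the sum of these terms over $c$ and $d$ is $\approx\frac\tau21_{\{a\in B,\,b\in C\}}$. The remaining pairs contribute $\Op(1)$ in total. The clusters $\{a,d\},\{b,c\}$ are symmetric. Hence
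\[
E\tilde Q_AL_BL_C=\tau|A\cap B||A\cap C|/|A|+\Op(1).
\]
All claims follow on inserting $\tilde Z=L+\tilde Q$.
\end{proof}

By Lemma \ref{lem2}(a), $y(j)=\sqrt l\,(u(j)-EU_l)$ and $v(j)$ are block functions.

\begin{lemma}\label{lem4}
Let $j\in\cJ_0$, $y=y(j)$, $v=v(j)$, and let $I\supset B(j)$ be an interval of length at most $2l$. Then $Ev\approx1$, and up to errors $\Op(1/l)$,
\[
\sigma_l^2=1,\qquad EL_Iy^2=EL_Iv=\rho_2,\qquad\sqrt l\,Ey^3=\rho_1,\qquad\sqrt l\,Eyv=\rho_2.
\]
\end{lemma}
\begin{proof}
We have $y=\tilde Z_{B(j)}/\sqrt l$. Moreover, $v$ is a combination of terms $(\tilde Z_J-\tilde Z_K)^2/(2k)$ with disjoint $J,K$ of equal length $k$, and the weights are bounded and sum to one. For each such term, the main part of \eqref{quad} contributes a multiple of $(|J|-|K|)^2=0$. So the displayed relations follow from Lemma \ref{lem3}.

For $Ev$, take $J=\{1-k,\dots,0\}$ and $K=\{1,\dots,k\}$, and put
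\[
\Delta_k=k(k-1)(U_J-U_K)=(k-1)(L_J-L_K)+\sum_{a,b\in J}h_{ab}-\sum_{a,b\in K}h_{ab}.
\]
Expand $E\Delta_k^2$ into terms with two, three or four indices. The \emph{type} of a tuple records the order of its indices and the point $\frac12$, together with the gaps between neighbours in this order, where gaps larger than $q$ are only recorded as long. After the clusters are decoupled, the expectation of a term depends only on its type.

For $k\ge4(q+1)$, the number of tuples of a given type is a product of two binomial coefficients, one for each side of $\frac12$. It is a polynomial in $k$ whose degree is the number of long gaps, and this is at most the number of clusters. Terms that are not negligible have one cluster if they have two or three indices, and at most two clusters otherwise. Hence, for $4(q+1)\le k\le l$,
\[
E\Delta_k^2\approx(k-1)^2(2k+p_0)+(k-1)p_1(k)+p_2(k),
\]
where $p_r$ is a polynomial of degree at most $r$ whose coefficients depend on $q$ but not on $k$. By the choice of the $c_r$, $Ev$ is the third divided difference of $\frac12E\Delta_k^2$ at $k_1,\dots,k_4$. So $Ev\approx1$.
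\end{proof}

Let $S=L_{\{1,\dots,n\}}/\sqrt n$ and $Q=Q_{\{1,\dots,n\}}$, so that $T_0=S+Q/\sqrt n$. The Fourier--Stieltjes transform of $\Psi_\rho$ is
\[
\psi_\rho(t)=e^{-t^2/2}\Big(1+\frac1{\sqrt n}\Big(it\eta+\frac{\mu+3\tau}6(it)^3-\frac\rho2\,it(1-t^2)\Big)\Big).
\]
In the next proof, small frequencies are treated by the method of Tikhomirov \cite{tikh}. Large ones are treated by splitting off a part of the sample, as is usual for independent data \cite{bick}.

\begin{lemma}\label{lem5}
Let $w$ be a block function such that $Ew(j)=0$ and $EL_Iw(j)=\rho+\Op(1/l)$ for $j$ and $I$ as in Lemma \ref{lem4}. Put $W=|\cJ_0|^{-1}\sum_{j\in\cJ_0}w(j)$ and $\Lambda=S+Q/\sqrt n-SW/2$. Then:
\begin{enumerate}
\item[(a)] $Ee^{it\Lambda}=\psi_\rho(t)+\Op((1+|t|)^Cr_n)$ with an absolute constant $C$;
\item[(b)] for each $\epsilon>0$, $Ee^{it\Lambda}$ is negligible uniformly in $n^\epsilon\le|t|\le mn^{-\epsilon}$.
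\end{enumerate}
For $\Lambda=T_0$, the same holds with $(\rho,r_n,m)$ replaced by $(0,1/n,n)$.
\end{lemma}
\begin{proof}
(a) We suppress powers of $1+|t|$ in the error terms. Let $f(t)=Ee^{itS}$. Since $\Lambda-S\prec m^{-1/2}$,
\begin{equation}\label{tayl}
Ee^{it\Lambda}=f(t)+\frac{it}{\sqrt n}EQe^{itS}-\frac{it}2ESWe^{itS}+\Op(1/m).
\end{equation}

\emph{First term.} Fix $a$, and let $G_k\prec n^{-1/2}$ be the part of $S$ with indices within distance $kq$ of $a$. Decoupling gives
\[
Eg_ae^{itS}\approx Eg_a(e^{itG_1}-1)e^{it(S-G_1)}\prec n^{-1/2}.
\]
As this holds for all $a$, for $k\le 3$ we get
\[
Ee^{it(S-G_k)}=f(t)-itEG_ke^{itS}+\Op(1/n)=f(t)+\Op(1/n).
\]
Now insert $e^{it(S-G_1)}=e^{it(S-G_2)}+it(G_2-G_1)e^{it(S-G_3)}+\Op(1/n)$ and decouple the last exponential in both terms. This yields
\[
Eg_ae^{itS}=\Big(itEg_aG_1+\frac{(it)^2}2Eg_aG_1(2G_2-G_1)\Big)f(t)+\Op(n^{-3/2}).
\]
By decoupling, $Eg_aS\approx Eg_aG_1$ and $Eg_aS^2\approx Eg_aG_1(2S-G_1)\approx Eg_aG_1(2G_2-G_1)$. As in Lemma \ref{lem3}, $ES^2=1+\Op(1/n)$ and $ES^3=\mu/\sqrt n+\Op(1/n)$. Summing over $a$ therefore gives
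\[
f'(t)=\Big(-t-\frac{i\mu t^2}{2\sqrt n}\Big)f(t)+\Op(1/n).
\]
The solution of the homogeneous equation has modulus $e^{-t^2/2}$, which decreases in $|t|$. Variation of constants gives
\[
f(t)=e^{-t^2/2}\Big(1+\frac{\mu(it)^3}{6\sqrt n}\Big)+\Op(1/n).
\]

\emph{Second term.} If $|a-b|\le5q$, remove from $S$ the indices within distance $q$ of $a$ or $b$ and decouple. This gives $Eh_{ab}e^{itS}=f(t)Eh_{ab}+\Op(n^{-1/2})$. These pairs contribute $\eta f(t)+\Op(n^{-1/2})$ to $EQe^{itS}$.

If $|a-b|>5q$, define $H_k$ for $b$ as $G_k$ was defined for $a$. By the degeneracy of $h_2$, $Eh_{ab}e^{itY}$ is negligible for $Y=S-G_1$, $S-H_1$ and $S-G_1-H_1$. Hence
\begin{align*}
Eh_{ab}e^{itS}&\approx Eh_{ab}(e^{itG_1}-1)(e^{itH_1}-1)e^{it(S-G_1-H_1)}\\
&=(it)^2Eh_{ab}G_1H_1e^{it(S-G_2-H_2)}+\Op(n^{-3/2})\\
&=(it)^2f(t)Eh_{ab}G_1H_1+\Op(n^{-3/2}).
\end{align*}
Here $Eh_{ab}G_1H_1\approx\tau/(2n)$, except for $O(nq)$ pairs at the ends of the sample, where it is $\Op(1/n)$. Altogether
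\[
EQe^{itS}=\big(\eta+\tau(it)^2/2\big)e^{-t^2/2}+\Op(n^{-1/2}).
\]

\emph{Third term.} Let $z(x)=xe^{itx}$ and $j\in\cJ_0$. Now let $G_k\prec m^{-1/2}$ be the part of $S$ with indices within distance $kq$ of $B(j)$. Then
\begin{align*}
Ew(j)z(S)&\approx Ew(j)\big(z(S)-z(S-G_1)\big)\\
&=Ew(j)G_1z'(S-G_2)+\Op(1/m)\\
&=E[w(j)G_1]\,Ez'(S)+\Op(1/m).
\end{align*}
By assumption $Ew(j)G_1=n^{-1/2}(\rho+\Op(1/l))$. Also $Ez'(S)=f(t)+tf'(t)=(1-t^2)e^{-t^2/2}+\Op(n^{-1/2})$. Averaging over $j$ and inserting the three terms into \eqref{tayl} proves (a).

(b) Let $N=\lceil n^\epsilon\max(n/t^2,l)\rceil$, so that $N\le\lceil n^{1-\epsilon}\rceil$. Write $S=S'+S''$, $Q=Q'+Q''$ and $W=W'+W''$, where one prime marks the summands that involve at least one of $X_1,\dots,X_N$. Then $\Lambda=S+D'+D''$, with
\[
D'=\frac{Q'}{\sqrt n}-\frac{S'W+S''W'}2,\qquad D''=\frac{Q''}{\sqrt n}-\frac{S''W''}2.
\]
By Lemma \ref{lem2}, $D'\prec\sqrt{N/(nm)}$. Hence $tD'\prec n^{\epsilon/2}(m^{-1/2}+|t|/m)\le2n^{-\epsilon/2}$, because $m\ge n^{2\epsilon}$ if the range of $t$ is not empty. For every fixed $R$ it follows that
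\[
Ee^{it\Lambda}=\sum_{r<R}\frac{(it)^r}{r!}E(D')^re^{it(S+D'')}+O(n^{-R\epsilon/4}).
\]
Expand $(D')^r$ into polynomially many products $Y\prec1$ of $r$ factors of the form $h_{ab}$ or $g_aw(j)$. Each $Y$ involves at most $2R$ intervals of length at most $l$. For large $n$ there is thus an interval $A\subset\{1,\dots,N\}$ with $|A|\ge N/(4R)$ on which neither $Y$ nor $D''$ depends. With $\lambda=t/\sqrt n$,
\[
|EYe^{it(S+D'')}|\le\|Y\|_2\Big(E\big|E[e^{i\lambda L_A}\,|\,X_b,\ b\notin A]\big|\Big)^{1/2}.
\]
Both $|A|$ and $\lambda^2|A|$ are at least $n^\epsilon/(4R)$, so this is negligible by (A3). As $R$ is arbitrary, (b) follows.

For $\Lambda=T_0$, the third term in \eqref{tayl} is absent and the remainder is $\Op(1/n)$. The proof of (b) then applies with $W=0$, $l=1$ and $m=n$.
\end{proof}

\subsection{Proof of Theorem \ref{theo1}}
It suffices to prove the bounds with $O(n^{C\epsilon})$ in place of $n^\epsilon$, for all small $\epsilon$ and some absolute constant $C$. We use Esseen's inequality \cite[XVI.3]{fell}: for an integrable $\Lambda$ and $M>0$,
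\begin{equation}\label{ess}
\sup_x|P(\Lambda\le x)-\Psi_\rho(x)|\le\int_{-M}^M\frac{|Ee^{it\Lambda}-\psi_\rho(t)|}{|t|}\,dt+O(1/M).
\end{equation}
The range $|t|\le1/n$ contributes $O((1+E|\Lambda|)/n)$. For $\Lambda$ as in Lemma \ref{lem5} and $M=mn^{-\epsilon}$, the right side is therefore $O(n^{C\epsilon}r_n)$. For $T_0$ and $M=n^{1-\epsilon}$, it is $O(n^{C\epsilon-1})$.

By Lemma \ref{lem4}, both $w=y^2/\sigma_l^2-1$ and $w=v-Ev(1)$ satisfy the hypothesis of Lemma \ref{lem5} with $\rho=\rho_2$. With the respective $W$, Lemma \ref{lem2} gives
\[
s_n^2=\overline{y^2}-\overline y^{\,2}=\sigma_l^2\big(1+W+\Op(1/m)\big),\qquad\overline v=1+W+\Op(1/m).
\]
Since $W\prec m^{-1/2}$, the statistics $\sigma_lT_1$ and $T_2$ differ from the respective $\Lambda$ by at most $n^\epsilon/m$, outside an event of negligible probability. As $\Psi_\rho$ has a bounded derivative, the first three expansions follow.

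We turn to the bootstrap. Put
\[
\xi=(y-\overline y)/s_n,\qquad\omega_0=0,\quad\omega_1=\xi^2-1,\quad\omega_2=v/\overline v-1,\qquad\chi(s)=E^\star e^{is\xi(j_1)}.
\]
We first collect estimates that hold outside one event of negligible probability. By Lemmas \ref{lem2} and \ref{lem4}, both $s_n^2$ and $\overline v$ are $1+\Op(1/l+m^{-1/2})$. Hence $\max_j(|\xi(j)|+|\omega_k(j)|)\le n^{o(1)}$. The averages of $y$, $y^3$ and $yv$ are within $\Op(m^{-1/2})$ of the expectations on the first block. Furthermore
\[
l(\overline u-U_n)=\sqrt l\,\overline y+EZ_{B(1)}-l(U_n-\theta)=\eta+\Op(1/l+l/\sqrt n).
\]
By Lemma \ref{lem4}, we obtain, up to errors $n^{o(1)}r_n$,
\begin{equation}\label{mom}
\frac{\overline{\xi^3}}{\sqrt m}=\frac{\mu+3\tau}{\sqrt n},\qquad\frac{\overline{\xi\omega_k}}{\sqrt m}=\frac{\rho_k}{\sqrt n},\qquad d_n=\frac\eta{\sqrt n}.
\end{equation}

Next, apply Lemma \ref{lem5} to $T_0$ for a sample of size $l$. It gives $|Ee^{isy(1)}|\le e^{-s^2/2}+o(1)$, uniformly in $|s|\le l^{1-\epsilon}$. Apply Lemma \ref{lem2}(b) to $e^{isy}$ for $s$ in a grid of mesh $1/n$, and use the Lipschitz constant $\max_j|y(j)|\le n^{o(1)}$ between grid points. This shows that $E^\star e^{isy(j_1)}$ obeys the same bound. Hence $|\chi(s)|\le\frac34$ for $1\le|s|\le ln^{-\epsilon}$, and by \eqref{doub},
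\begin{equation}\label{cram}
|\chi(s)|\le e^{-\min(s^2,1)/20}\qquad\text{for }|s|\le ln^{-\epsilon}.
\end{equation}

Now fix data for which these estimates hold, and let $\prec$ refer to $P^\star$. Fix $k$, and put $S^\star=\sqrt m\,\overline\xi^\star$, $W^\star=\overline{\omega_k}^{\,\star}$ and $\Lambda^\star=S^\star-S^\star W^\star/2$. Then $S^\star\prec1$, $W^\star\prec m^{-1/2}$, and, whenever the bracket is positive,
\[
T_k^\star=S^\star\big(1+W^\star-1_{\{k=1\}}S^{\star2}/m\big)^{-1/2}.
\]
So $|T_k^\star-\Lambda^\star|\le n^\epsilon/m$ outside a set of negligible $P^\star$-probability, and it suffices to treat $\Lambda^\star$.

Write $s=t/\sqrt m$, and abbreviate $\xi=\xi(j_1)$ and $\omega=\omega_k(j_1)$ under $E^\star$. By independence, $E^\star e^{itS^\star}=\chi(s)^m$ and
\[
E^\star S^\star W^\star e^{itS^\star}=\frac{\chi(s)^{m-1}}{\sqrt m}E^\star\xi\omega e^{is\xi}+\frac{(m-1)\chi(s)^{m-2}}{\sqrt m}E^\star\xi e^{is\xi}\;E^\star\omega e^{is\xi}.
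\]
We have $E^\star\xi=E^\star\omega=0$ and $E^\star\xi^2=1$. For $|t|\le n^\epsilon$, Taylor expansion therefore gives
\[
E^\star e^{it\Lambda^\star}=e^{-t^2/2}\Big(1+\frac{\overline{\xi^3}}{6\sqrt m}(it)^3-\frac{\overline{\xi\omega_k}}{2\sqrt m}\,it(1-t^2)\Big)+O(n^{C\epsilon}/m).
\]
By \eqref{mom}, $E^\star e^{it(\Lambda^\star+d_n)}=\psi_{\rho_k}(t)+O(n^{C\epsilon}r_n)$ in this range.

For $n^\epsilon\le|t|\le M:=n^{-\epsilon}\min(m,l\sqrt m)$, we argue as in Lemma \ref{lem5}(b). Let $N=\lceil n^\epsilon\max(m/t^2,1)\rceil$, and let $D'$ collect the terms of $-S^\star W^\star/2$ that involve one of the first $N$ draws. Then $D'\prec\sqrt N/m$, so $tD'\prec n^{-\epsilon/2}$. Expand $e^{itD'}$ to order $R$, with remainder $O(n^{-R\epsilon/4})$. Each of the polynomially many resulting products involves at most $2R$ draws. At least $N-2R$ of the first $N$ draws then appear only in $e^{itS^\star}$. Integrating them out gives a factor of modulus at most $|\chi(s)|^{N-2R}\le e^{-n^\epsilon/40}$, by \eqref{cram}. So $E^\star e^{it\Lambda^\star}$ is negligible in this range. Since $1/M=O(n^\epsilon r_n')$, inequality \eqref{ess} gives the first bootstrap bound.

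Adding $\zeta/\sqrt n$ multiplies the characteristic function by $e^{-t^2/(2n)}$. This factor is $1+O(n^{2\epsilon-1})$ for $|t|\le n^\epsilon$. It is negligible for $|t|\ge M$, because $M\ge n^{1/2+\epsilon}$ for small $\epsilon$ by (A4). We can therefore use \eqref{ess} with cutoff $n$, which gives the second bootstrap bound. \qed

\subsection{Proof of Theorem \ref{theo2}}
We use Theorem \ref{theo1}, \eqref{mom} and $\sigma_l\to1$. Uniformly in $x$,
\begin{align*}
P^\star(T_1^\star\le x)&=\Psi_{\rho_1}(x)+\eta\phi(x)/\sqrt n+o_P(n^{-1/2}),\\
P(T_1\le x)&=\Psi_{\rho_2}(x)+\Phi(x\sigma_l)-\Phi(x)+o(n^{-1/2}).
\end{align*}
Since $\rho_1-\rho_2=\tau$, the expansion follows. The function $\Phi(x)-\Phi(x\sigma_l)$ is odd, so it cannot cancel the even term containing $\eta$ and $\tau$.

For the last claim, let $\tau\ne0$. Take data for which the bootstrap bounds of Theorem \ref{theo1} hold with a small $\epsilon$, and suppose that the inequality fails. After a linear change of variable, there are $a>0$ and $b$ with
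\[
\sup_x|\Psi_{\rho_1}(ax+b)-\Psi_{\rho_2}(x)|\le(|\tau|/17+o(1))/\sqrt n.
\]
Taking $x=0$ and $x=1$ shows that $b$ and $a-1$ are $O(n^{-1/2})$. For $|x|\le1$, the difference on the left thus equals $\phi(x)p(x)+O(1/n)$, where
\[
p(x)=b+(a-1)x+\tau x^2/(2\sqrt n).
\]
As $p(1)-2p(0)+p(-1)=\tau/\sqrt n$, one of these three values has modulus at least $|\tau|/(4\sqrt n)$. Since $\phi(1)/4>1/17$, this is impossible for large $n$. \qed

\subsection{Proof of Theorem \ref{theo3}}
The two uniform bounds follow from Theorem \ref{theo1}, applied with $\epsilon/2$. For large $n$, the derivative of $\Psi_{\rho_2}$ is bounded away from zero in a fixed neighbourhood of $\Phi^{-1}(\alpha)$, and this neighbourhood contains a point $x_n$ with $\Psi_{\rho_2}(x_n)=\alpha$. By Theorem \ref{theo1}, $|t_\alpha^\star-x_n|\le Cn^\epsilon r_n$ outside an event of negligible probability, with $C$ depending on $\alpha$. Up to a negligible term, $P(T_2\le t_\alpha^\star)$ therefore lies between the two values $P(T_2\le x_n\pm Cn^\epsilon r_n)$. Both equal $\alpha+O(n^\epsilon r_n)$. \qed

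\end{document}
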